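# A short proof of the quasiconvexity theorem for inventory models with general backorder costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Zheng (1993) determined when the loss function of an inventory model is quasiconvex for all linear holding costs and all fixed-plus-linear backorder costs. Their models have a fixed leadtime and either iid periodic demand or compound Poisson demand. They also proved quasiconvexity when the partial sums of demand have monotone likelihood ratios. This covers gamma, Poisson, binomial and negative binomial demand sizes and a truncated normal approximation. We give a short, self-contained proof of these results. Both directions of the criterion are read from one identity. The results on distributions follow from one termwise inequality, with no use of the criterion, of derivatives of densities, or of preservation theorems for stochastic orders.

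**Keywords:** Inventory; Backorder costs; Quasiconvexity; Monotone likelihood ratio; Single crossing

## 1. Introduction

A shortage often costs something when it occurs, and more for as long as it lasts. A standard model therefore charges $\pi+pt$ for a unit that stays on backorder for time $t$ (Hadley and Whitin [4]), together with a holding cost at rate $h$. The loss function $G(y)$ is the expected cost attributed to a decision that leaves the inventory position at $y$. It is convex when $\pi=0$, but need not be when $\pi>0$. Quasiconvexity is a useful substitute: it underlies the optimality proof for $(s,S)$ policies of Veinott [12] and the algorithm of Zheng and Federgruen [13].

Chen and Zheng [2] studied this property for a single item with a fixed leadtime and iid nonnegative demands of finite mean. They considered periodic review, and continuous review with Poisson arrivals. Their main result has three parts.

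1. $G$ is quasiconvex for all cost parameters if and only if a certain ratio of two distribution functions is nondecreasing.
2. $G$ is quasiconvex whenever the partial sums of demand form a monotone likelihood ratio (MLR) family. This includes gamma, Poisson, binomial and negative binomial demand, and a truncated normal approximation.
3. For some demand distributions and costs, $G$ is not quasiconvex.

Most of their work goes into part 2. In the compound Poisson case they differentiate a ratio of two infinite mixtures and symmetrize the resulting double series. They then pass from this ratio of densities to a ratio of distribution functions, and finally apply part 1.

Rosling [9] gave necessary and sufficient conditions for five cost models, with log-concavity of the demand distribution function as the typical sufficient condition. Huh, Janakiraman, Muharremoglu and Sheopuri [5] treated more general penalties, and Adrián, Badía and Sangüesa [1] treated random leadtimes by reliability methods. In that language, the ratio condition is a comparison in the reversed hazard rate order. The shortest route to part 2 previously known to us quotes two theorems and then applies part 1. One theorem says that the likelihood ratio order implies the reversed hazard rate order, and the other carries the latter order over to random sums; see Shaked and Shanthikumar [11] and Sangüesa [10]. For log-concave integer demand, the monotonicity of the ratio of mixtures can also be obtained by quoting results on total positivity (Derbazi [3, Lemma 3.11]). Our account of [1], [5] and [9] rests on their abstracts and on recollection, not on a comparison with their full proofs.

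The proof of part 2 given here needs neither these theorems nor part 1. We write the slope of $G$ as
$$G'=-p+\sum_{n\ge0} c_n\Phi^n,$$
where $\Phi^n$ is the distribution function of the sum of $n$ demands. In both models the coefficients $c_n$ visibly change sign at most once, from negative to positive. One termwise inequality transfers this sign pattern to the corresponding sum of densities. Hence $G'$ starts at $-p$, falls, and then rises, so $G$ is quasiconvex. The same argument serves both review models, continuous and discrete demand, and the normal approximation.

The transfer of a sign change through an MLR family is a classical idea (Karlin and Rubin [7]; Karlin [6]), and we prove the case we need in full. Total positivity also has a long history in inventory theory; see, e.g., Porteus [8]. Our contribution is to apply the idea directly to the cost coefficients, which removes the intermediate comparisons. For part 1 the gain is smaller: dividing equation (4) of [2] by a distribution function removes the case analysis and the auxiliary constants used there.

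Section 2 treats periodic review and contains the two basic lemmas. Section 3 applies them to continuous review. Section 4 covers discrete demand and gives an example for part 3. Section 5 covers the normal approximation. Statements are numbered as in [2], except that our Lemma 2 takes the place of Lemmas 2, 4 and 5 there. No result from [2] or from the other references is assumed.

## 2. Periodic review model

Demands in successive periods are iid and nonnegative, with finite mean. Let $D^n$ be the sum of $n$ demands, with $D^0=0$, and let $\Phi^n$ be its distribution function. The leadtime is a fixed integer $L\ge0$, and $h,p,\pi\ge0$. Discounting only multiplies the loss function by a positive constant, which we omit. The loss function of [2] is then
$$G(y)=E\big[h(y-D^{L+1})^+ +(p+\pi)(y-D^{L+1})^- -\pi(y-D^L)^-\big].$$
For an integrable $X$ we have $E(y-X)^+=\int_{-\infty}^yP(X\le x)\,dx$ and $E(y-X)^-=E(y-X)^+-y+EX$. So $G$ is an integral of its right derivative, which is
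$$G'=-p-\pi A+(h+p+\pi)B, \tag{1}$$
with $A=\Phi^L$ and $B=\Phi^{L+1}$. Since demand is nonnegative, $B\le A$.

Call a function or sequence *single crossing* if no positive value is followed by a negative value, immediately or later. Then $G$ is quasiconvex exactly when $G'$ is single crossing. Indeed, in that case $G$ is nonincreasing to the left of $\inf\{y:G'(y)>0\}$ and nondecreasing to the right. If instead $G'(x)>0>G'(y)$ with $x<y$, then $G$ rises just after $x$ and falls just after $y$. For small $\varepsilon>0$ its maximum on $[x,y+\varepsilon]$ therefore exceeds both end values.

We begin with the criterion.

**Lemma 1.** *Let $B\le A$ be distribution functions, let $R=B/A$ (with $R=0$ where $A=0$), and let $G'$ be given by (1). Then $G$ is quasiconvex for all $h,p,\pi\ge0$ if and only if $R$ is nondecreasing. The same equivalence holds for strictly positive $h,p,\pi$.*

**Proof.** On the initial ray where $A=0$ we have $R=0$ and $G'=-p\le0$, so this ray affects neither property. Elsewhere,
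$$\frac{G'}{A}=(h+p+\pi)R-\pi-\frac pA. \tag{2}$$
If $R$ is nondecreasing, so is the right side, and $G'$ is single crossing.

If $R(x)>R(y)$ for some $x<y$, take $\pi$ strictly between these values and $h=1-\pi$. Both are positive because $0\le R\le1$. At $p=0$ the right side of (2) is $R-\pi$, which is positive at $x$ and negative at $y$. These signs persist for small $p>0$. □

**Note.** Suppose $R$ is nondecreasing. From any point where $G'>0$ onward, (2) expresses $G'$ as a product of two positive nondecreasing functions. Thus $G$ is first nonincreasing and then convex, as observed in [2].

For $L=0$ we have $R=\Phi^1$, which gives the following.

**Corollary 1.** *With periodic review and zero leadtime, $G$ is quasiconvex for every demand distribution and all $h,p,\pi\ge0$.*

Convexity can fail even here: if $\Phi^1(0)=0$, then $G'$ drops by $\pi$ at the origin.

Now suppose that the $\Phi^n$, $n\ge1$, have densities $\phi^n$, either all on $(0,\infty)$ or all on the nonnegative integers. In the second case, densities are mass functions and their integrals are sums. The family is *MLR* if
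$$\phi^n(y)\,\phi^m(x)\le\phi^n(x)\,\phi^m(y)\qquad\text{for }1\le n<m,\ x<y. \tag{3}$$
This says that $\phi^m/\phi^n$ is nondecreasing, with denominators cleared so that zeros are allowed. The next lemma is the main step. It does not require the $\phi^n$ to be convolution powers.

**Lemma 2.** *Let $\phi^1,\phi^2,\dots$ be MLR. Let $c_0,c_1,\dots$ be absolutely summable and single crossing, with $c_0\le0$, and let*
$$G'=-p+\sum_{n\ge0}c_n\Phi^n,\qquad p\ge0.$$
*Then, for some $z\in[0,\infty]$, $G'$ is nonpositive and nonincreasing on $(-\infty,z)$ and nondecreasing on $[z,\infty)$. In particular, $G$ is quasiconvex.*

**Proof.** Put $g=\sum_{n\ge1}c_n\phi^n$. Since $\sum|c_n|<\infty$, this series converges absolutely outside a null set, which we discard, and can be integrated termwise:
$$G'(y)=-p+c_0\Phi^0(y)+\int_{[0,y]}g. \tag{4}$$

We show that $g$ is single crossing. Let $g(x)>0$ and $y>x$. Take the first $k\ge1$ with $c_k\phi^k(x)>0$, and put $t=\phi^k(y)/\phi^k(x)\ge0$. Then
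$$c_n\phi^n(y)\ge t\,c_n\phi^n(x)\qquad\text{for every }n\ge1. \tag{5}$$
For $n\ge k$, this holds because $c_n\ge0$ and (3) gives $\phi^n(y)\ge t\phi^n(x)$. For $n<k$, (3) gives $\phi^n(y)\le t\phi^n(x)$, which suffices if $c_n\le0$. If $n<k$ and $c_n>0$, the right side of (5) is zero by the choice of $k$. Summing (5) gives $g(y)\ge t\,g(x)\ge0$.

Let $z=\inf\{x:g(x)>0\}$, with $\inf\emptyset=\infty$. Then $g\le0$ to the left of $z$ and $g\ge0$ to the right. By (4), $G'$ starts at $-p$, is nonincreasing on $(-\infty,z)$, and is nondecreasing on $[z,\infty)$. Hence $G'$ is single crossing. □

**Theorem 1.** *With periodic review, if $\phi^1,\phi^2,\dots$ is MLR, then $G$ is quasiconvex for every $L$ and all $h,p,\pi\ge0$. This applies to every gamma demand distribution.*

**Proof.** By (1), Lemma 2 applies with $c_L=-\pi$, $c_{L+1}=h+p+\pi$ and all other coefficients zero. For gamma demand with shape $a>0$ and rate $b>0$, $\phi^n(x)$ is proportional to $x^{na-1}e^{-bx}$. For $m>n$ the ratio $\phi^m/\phi^n$ is thus a positive multiple of $x^{(m-n)a}$, which increases. □

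## 3. Continuous review model

Customers now arrive in a Poisson process of rate $\lambda>0$. Their demand sizes are iid, nonnegative, of finite mean and independent of the arrivals, and $\Phi^n$ refers to the total demand of $n$ customers. The leadtime is a fixed $T\ge0$. Let $D(T)$ be the demand during a leadtime, and let $D$ be one further independent demand size. Up to a positive constant factor, the loss function of [2] is
$$G(y)=E\big[h(y-D(T))^+ +(p-\lambda\pi)(y-D(T))^- +\lambda\pi(y-D(T)-D)^-\big].$$
With $w_n=e^{-\lambda T}(\lambda T)^n/n!$, the distribution functions of $D(T)$ and $D(T)+D$ are
$$\Psi_1=\sum_{n\ge0}w_n\Phi^n,\qquad \Psi_2=\sum_{n\ge0}w_n\Phi^{n+1}. \tag{6}$$
As in Section 2,
$$G'=-p+(h+p-\lambda\pi)\Psi_1+\lambda\pi\Psi_2. \tag{7}$$

**Theorem 2.** *With continuous review, $G$ is convex whenever $\lambda\pi\le h+p$.*

**Proof.** Every term of (7) is then nondecreasing. □

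Put $\hat R=\Psi_2/\Psi_1$, with $\hat R=0$ where $\Psi_1=0$.

**Lemma 3.** *Fix $\lambda$, $T$ and the demand size distribution. Then $G$ is quasiconvex for all $h,p,\pi\ge0$ if and only if $\hat R$ is nondecreasing. The same equivalence holds for strictly positive $h,p,\pi$.*

**Proof.** By Theorem 2, only costs with $\pi'=\lambda\pi-h-p>0$ matter. For these, (7) is (1) with $A=\Psi_1$, $B=\Psi_2$ and $\pi'$ in place of $\pi$. Every positive triple $(h,p,\pi')$ arises, by taking $\pi=(h+p+\pi')/\lambda$. Apply Lemma 1. □

The next proof makes no use of $\hat R$.

**Theorem 3.** *With continuous review and compound Poisson demand, if $\phi^1,\phi^2,\dots$ is MLR, then $G$ is quasiconvex for every $\lambda$ and $T$ and all $h,p,\pi\ge0$. This applies to every gamma demand size distribution.*

**Proof.** By Theorem 2 we may assume $\lambda\pi>h+p$. If $T=0$, then $\Psi_1=\Phi^0$ and $\Psi_2=\Phi^1$, and Lemma 2 applies to (7) as it stands. If $T>0$, the identity $\lambda w_{n-1}=nw_n/T$, also used in [2], turns (7) into
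$$G'=-p+\sum_{n\ge0}w_n\Big(h+p-\lambda\pi+\frac{n\pi}{T}\Big)\Phi^n.$$
The expression in parentheses is negative at $n=0$ and increases linearly in $n$. The coefficients are therefore single crossing and absolutely summable, and Lemma 2 applies. The gamma family was checked in Theorem 1. □

**Note.** The argument also works under the monotone convolution ratio condition (see [10]), which amounts to (3) with $\Phi$ in place of $\phi$. That inequality holds automatically for $n=0$ and $0\le x<y$. On $[0,\infty)$ we have $G'=(c_0-p)\Phi^0+\sum_{n\ge1}c_n\Phi^n$. The proof of (5), with $\Phi$ in place of $\phi$ and indices starting at $0$, shows that this sum is single crossing. Since $G'=-p$ on the negative axis, $G$ is quasiconvex. We claim no novelty for this conclusion.

## 4. Discrete demand models

For integer demand, $G'$ is constant on each interval $[j,j+1)$ with $j$ an integer, where it equals $G(j+1)-G(j)$. Thus $G$ is quasiconvex on the integers exactly when it is quasiconvex on the line. The preceding proofs already include this case, and it remains only to check (3).

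**Theorem 4.** *In both review models, Poisson, binomial and negative binomial demand sizes give a quasiconvex $G$ for all $h,p,\pi\ge0$.*

**Proof.** Let $m>n$. Up to a positive factor independent of $x$, the likelihood ratios are as follows.

| Demand size | $\phi^m(x)/\phi^n(x)$ |
|---|---|
| Poisson | $(m/n)^x$ |
| Binomial with $r$ trials | $\prod_{j=0}^{x-1}\dfrac{mr-j}{nr-j}$, for $x\le nr$ |
| Negative binomial with shape $a>0$ | $\prod_{j=0}^{x-1}\dfrac{ma+j}{na+j}$ |

In each row, increasing $x$ by one multiplies the ratio by a factor greater than one. In the binomial case with $y>nr$, the left side of (3) is zero. So (3) holds, and Theorems 1 and 3 apply. □

**Note.** Unit demand sizes, and hence simple Poisson demand, are also covered. There $\phi^n$ is concentrated at $n$, and the left side of (3) always vanishes.

Some hypothesis on demand is necessary in both models. Let a demand equal $1,2,3$ with probabilities $0.02,\ 0.02,\ 0.96$. Then:

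| $y$ | $\Phi^0(y)$ | $\Phi^1(y)$ | $\Phi^2(y)$ | $\Phi^3(y)$ | $\Phi^n(y),\ n\ge4$ |
|---|---|---|---|---|---|
| 2 | 1 | 0.04 | 0.0004 | 0 | 0 |
| 3 | 1 | 1 | 0.0012 | 0.000008 | 0 |

For periodic review with $L=1$, we get $R(2)=0.01>0.0012=R(3)$. For continuous review with $\lambda T=100$, (6) gives
$$\hat R(2)=\frac{0.04+0.04}{1+4+2}>0.011>\frac{1+0.12+0.04}{1+100+6+4/3}=\hat R(3).$$
By Lemmas 1 and 3, each model has strictly positive costs for which $G$ is not quasiconvex.

Chen and Zheng [2, Section 4] asked whether unimodal demand suffices for quasiconvexity. This mass function is unimodal, so for integer demand the answer is no. We do not know whether this has been noticed before.

## 5. Normal approximation

The scheme considered in [2] takes $\phi^n$, for $n\ge1$, to be the normal density with mean $n\mu$ and variance $n\sigma^2$, restricted to $(0,\infty)$ and renormalized. The approximate loss function has slope (1) or (7), computed from the corresponding $\Phi^n$. These densities are not convolution powers, but the proofs of Theorems 1–3 use only the slope formulas and (3).

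**Theorem 5.** *In both review models, the loss function given by this truncated normal approximation is quasiconvex for all $h,p,\pi\ge0$.*

**Proof.** On $(0,\infty)$, $\phi^n(x)$ is proportional to $\exp\big(\mu x/\sigma^2-x^2/(2n\sigma^2)\big)$. For $m>n$, the ratio $\phi^m/\phi^n$ is therefore a positive multiple of
$$\exp\Big[\Big(\frac1n-\frac1m\Big)\frac{x^2}{2\sigma^2}\Big],$$
as computed in [2]. This increases on $(0,\infty)$, so (3) holds and the proofs of Theorems 1 and 3 apply. □

**Note.** The criterion applies to the approximation as well. Lemma 2, with $p=0$, $c_n=-1$, $c_{n+1}=1$ and the other coefficients zero, shows that $\Phi^{n+1}-\Phi^n$ first falls from zero and then rises to its limit zero. Hence $\Phi^{n+1}\le\Phi^n$ for every $n$, which gives the inequality $B\le A$ needed in Lemmas 1 and 3.
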